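\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Cone}{\mathscr{C}}
\newcommand{\pmin}{p_{\mathcal{A}}^{\min}}
\newcommand{\pmax}{p_{\mathcal{A}}^{\max}}

\title{A short and sharp error analysis for standard bi-quadratic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the error bounds of Ling, He and Qi for \emph{standard
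bi-quadratic programming} (StBQP), which imply a \emph{polynomial time approximation
scheme} (PTAS). Once a suitable constant is subtracted from the objective, each bound
is an estimate on a single simplex applied twice, and both estimates come from one
elementary identity for quadratic forms. The proof recovers the constant for the
polyhedral lower bound, improves the constant for the grid upper bound, and covers
standard multi-quadratic programming as well. Two examples show that the resulting
constants are best possible.
\end{abstract}

\section{Introduction}\label{Sec1}

The subject of this paper is the \emph{standard bi-quadratic programming} (StBQP) problem
\begin{equation}\label{StBQP}
\begin{array}{rl}
\pmin=\min & p_{\A}(x,y):=\displaystyle\sum_{i,j=1}^n\sum_{k,l=1}^m a_{ijkl}x_ix_jy_ky_l\\
\text{s.t.} & x\in\Delta_n,\quad y\in\Delta_m,
\end{array}
\end{equation}
where $\Delta_n:=\{x\in\Re^n_+\mid\sigma(x)=1\}$ and $\sigma(x)$ is the sum of the
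coordinates of $x$. The tensor $\A=(a_{ijkl})$ belongs to the space $\mathcal{S}_{n,m}$
of real tensors with $a_{ijkl}=a_{jikl}=a_{ijlk}$. We write $\pmax$ for the maximum of
$p_{\A}$ on $\Delta_n\times\Delta_m$. Problem \eqref{StBQP} arises in portfolio
selection \cite{BLQZ12}. It is NP-hard, because the case $m=1$ is \emph{standard
quadratic programming} (StQP).

For nonnegative integers $s$ and $r$, the value $\pmin$ can be approximated from both
sides. An upper bound $p_\Delta^{(s,r)}$ is the minimum of $p_{\A}$ over
$\Delta_n(s)\times\Delta_m(r)$, where
\[
\Delta_n(s):=\{x\in\Delta_n\mid (s+2)x\in\mathbb{N}^n\}.
\]
A lower bound $p_{\Cone}^{(s,r)}$, suggested by P\'olya's theorem \cite{HLP52}, is the
largest $\lambda$ for which all coefficients of
$\sigma(x)^s\sigma(y)^rp_{\A}(x,y)-\lambda\,\sigma(x)^{s+2}\sigma(y)^{r+2}$ are
nonnegative.

On a single simplex such bounds are well understood. Bomze and De Klerk \cite{BK02}
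proved that, for StQP, the errors of the lower and upper bounds are at most $1/(s+1)$ and
$1/(s+2)$ times the range of the objective. De Klerk, Laurent and Parrilo \cite{KLP06}
treated forms of any fixed degree, and Sun \cite{S14} estimated the gap between the two
bounds. For the upper bound, simpler proofs were found by Nesterov \cite{N03}, using a
random walk, and by De Klerk, Laurent and Sun \cite{KLS15}, using Bernstein
approximation; see \cite{BCCF26} for a recent development of the sampling argument. For
two simplices, Ling, He and Qi obtained the following result.

\begin{theorem}[{\cite[Theorem 4.2]{LHQ15}}]\label{ThLHQ}
For all $\A\in\mathcal{S}_{n,m}$ and $s,r\in\mathbb{N}$,
\begin{align*}
\pmin-p_{\Cone}^{(s,r)}&\le\frac{s+r+4}{(s+1)(r+1)}\left(\pmax-\pmin\right),\\
p_\Delta^{(s,r)}-\pmin&\le\frac{s+r+4}{(s+2)(r+2)}\left(\pmax-\pmin\right).
\end{align*}
\end{theorem}

The grid has at most $n^{s+2}m^{r+2}$ points, so this gives a \emph{polynomial time
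approximation scheme} (PTAS), with error measured relative to $\pmax-\pmin$. The proof in
\cite{LHQ15} handles $x$ and $y$ together. It expands the above polynomial by the
multinomial theorem, evaluates its coefficients by splitting them into four sums,
converts the result into an exact formula for $p_{\Cone}^{(s,r)}$, and estimates the
three correction terms in that formula. For $d$ simplices there are $2^d-1$ correction
terms, with alternating signs. The same authors later applied the polyhedral approach to
quartic and multi-homogeneous problems \cite{LHQ17}.

In this paper, we prove Theorem \ref{ThLHQ} without any of these steps, by treating one
simplex at a time. The idea is to shift the objective so that the one-simplex estimates
multiply. For the lower bound we center the range of the objective at zero; each simplex
then costs one triangle inequality and a factor $(s+3)/(s+1)$. For the upper bound we
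move the maximum to zero; each simplex then costs a factor $(s+1)/(s+2)$. This also
lowers the second numerator in Theorem \ref{ThLHQ} to $s+r+3$. The whole proof consists
of Lemma \ref{Lem}, Corollary \ref{Cor} and Theorems \ref{ThCone} and \ref{ThMain}, and
it relies on no outside result.

The one-simplex ingredients are not new. Lemma \ref{Lem} is the quadratic identity behind
\cite{N03} and \cite[Section 2]{KLS15}, written homogeneously and summed over sequences
of indices, and Corollary \ref{Cor} is a form of the estimates of \cite{BK02}. Working
with one factor at a time is a standard device in tensor product approximation, see,
e.g., \cite{dB78}. What we add is the observation that, after the two shifts, these
ingredients give both bounds on any product of simplices, with optimal constants.

We use the following notation. Let $\mathbb{N}=\{0,1,2,\ldots\}$ and
$[n]=\{1,\ldots,n\}$. The $i$-th unit vector is $e_i$, the Euclidean norm is $\|\cdot\|$,
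and $\bullet$ is the entrywise inner product of tensors. The all-ones tensor is $\E$, so
that $p_{\E}(x,y)=\sigma(x)^2\sigma(y)^2$ and $p_{\A-c\E}=p_{\A}-c$ on
$\Delta_n\times\Delta_m$. For $s\in\mathbb{N}$ we put
\[
\kappa_s:=\frac{s+3}{s+1}\qquad\text{and}\qquad\theta_s:=\frac{s+1}{s+2}.
\]

\section{Preliminaries}\label{Sec2}

This section concerns a single simplex. Fix $s\in\mathbb{N}$. With a sequence
$u=(u_1,\ldots,u_{s+2})\in[n]^{s+2}$ we associate a monomial and a grid point,
\[
x_u:=x_{u_1}\cdots x_{u_{s+2}},\qquad
\bar u:=\frac{e_{u_1}+\cdots+e_{u_{s+2}}}{s+2}\in\Delta_n(s).
\]
Note that $\sum_ux_u=\sigma(x)^{s+2}$. For a quadratic form $f$ on $\Re^n$, let
\begin{equation}\label{Lu}
L_uf:=\frac{(s+2)f(\bar u)-f(e_{u_1})}{s+1}.
\end{equation}

\begin{lemma}\label{Lem}
Every quadratic form $f$ on $\Re^n$ satisfies the polynomial identity
\begin{equation}\label{Identity}
\sigma(x)^sf(x)=\sum_{u\in[n]^{s+2}}(L_uf)\,x_u .
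\end{equation}
\end{lemma}

\begin{proof}
Put $N=s+2$ and write $f(x)=\sum_{i,j}b_{ij}x_ix_j$, so that
$N^2f(\bar u)=\sum_{k,l=1}^Nb_{u_ku_l}$. Multiply this by $x_u$ and sum over $u$. Each
pair $k\ne l$ contributes $\sigma(x)^sf(x)$, since the other $s$ entries of $u$ range
freely. Each pair $k=l$ contributes $\sum_uf(e_{u_k})x_u$, which by symmetry does not
depend on $k$. Hence
\[
N^2\sum_uf(\bar u)\,x_u=N(N-1)\,\sigma(x)^sf(x)+N\sum_uf(e_{u_1})\,x_u ,
\]
and division by $N(N-1)$ gives \eqref{Identity}.
\end{proof}

\begin{corollary}\label{Cor}
Let $f$ be a quadratic form on $\Re^n$.

{\rm (i)} If $|f|\le\rho$ on $\Delta_n$, then $|L_uf|\le\kappa_s\rho$ for every
$u\in[n]^{s+2}$.

{\rm (ii)} If $f\le0$ on $\Delta_n$, then for every $x\in\Delta_n$ there is
$x'\in\Delta_n(s)$ with $f(x')\le\theta_sf(x)$.
\end{corollary}

\begin{proof}
Part (i) is the triangle inequality in \eqref{Lu}. For (ii), identity \eqref{Identity}
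expresses $f(x)$ as a convex combination of the numbers $L_uf$. So some $u$ satisfies
$f(x)\ge L_uf\ge f(\bar u)/\theta_s$, where the last step uses $f(e_{u_1})\le0$. Take
$x'=\bar u$.
\end{proof}

\section{Polyhedral approximation of copositive tensor cones}\label{Sec3}

A tensor $\G\in\mathcal{S}_{n,m}$ is \emph{copositive} if $p_{\G}\ge0$ on
$\Delta_n\times\Delta_m$. The following cones, introduced in \cite{LHQ15}, consist of
tensors whose copositivity is visible from the coefficients of a polynomial.

\begin{definition}\label{DefCone}
For $s,r\in\mathbb{N}$, let $\Cone_{n,m}^{s,r}$ be the set of $\G\in\mathcal{S}_{n,m}$
such that all coefficients of
\[
P_{\G}(x,y):=\sigma(x)^s\sigma(y)^r\,p_{\G}(x,y)
\]
are nonnegative.
\end{definition}

The next theorem says how large a multiple of $\E$ suffices to move a tensor into this
cone.

\begin{theorem}\label{ThCone}
Let $\G\in\mathcal{S}_{n,m}$. If $|p_{\G}|\le\rho$ on $\Delta_n\times\Delta_m$, then
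$\G+\kappa_s\kappa_r\rho\,\E\in\Cone_{n,m}^{s,r}$.
\end{theorem}

\begin{proof}
Let $u$ range over $[n]^{s+2}$ and $v$ over $[m]^{r+2}$, where $L_v$ is defined with $r$
in place of $s$. By \eqref{Lu}, $q_u(y):=L_u\,p_{\G}(\cdot,y)$ is a quadratic form in
$y$. Corollary \ref{Cor}(i) gives first $|q_u|\le\kappa_s\rho$ on $\Delta_m$, and then
$|L_vq_u|\le t:=\kappa_s\kappa_r\rho$. By Lemma \ref{Lem}, applied in $x$ and then in
$y$,
\[
P_{\G}(x,y)=\sum_u\sigma(y)^rq_u(y)\,x_u=\sum_{u,v}(L_vq_u)\,x_uy_v .
\]
Since $P_{\E}=\sum_{u,v}x_uy_v$, we get $P_{\G+t\E}=\sum_{u,v}(L_vq_u+t)\,x_uy_v$, and
every term of this sum has a nonnegative coefficient.
\end{proof}

\section{Quality of approximation}\label{Sec4}

In the notation of Section \ref{Sec3}, the two bounds are
\begin{align}
p_{\Cone}^{(s,r)}&=\max\{\lambda\in\Re\mid\A-\lambda\E\in\Cone_{n,m}^{s,r}\},\label{pC}\\
p_\Delta^{(s,r)}&=\min\{p_{\A}(x,y)\mid x\in\Delta_n(s),\ y\in\Delta_m(r)\}.\label{pD}
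\end{align}
Tensors in $\Cone_{n,m}^{s,r}$ are copositive and grid points are feasible, so
$p_{\Cone}^{(s,r)}\le\pmin\le p_\Delta^{(s,r)}$ for all $s$ and $r$. We can now prove the
main theorem, which contains Theorem \ref{ThLHQ}.

\begin{theorem}\label{ThMain}
For all $\A\in\mathcal{S}_{n,m}$ and $s,r\in\mathbb{N}$,
\begin{equation}\label{Main1}
\pmin-p_{\Cone}^{(s,r)}\le\frac{s+r+4}{(s+1)(r+1)}\left(\pmax-\pmin\right)
\end{equation}
and
\begin{equation}\label{Main2}
p_\Delta^{(s,r)}-\pmin\le\frac{s+r+3}{(s+2)(r+2)}\left(\pmax-\pmin\right).
\end{equation}
\end{theorem}

\begin{proof}
Put $R=\pmax-\pmin$ and $c=\pmin+R/2$. Theorem \ref{ThCone} applies to $\G=\A-c\E$ with
$\rho=R/2$, and gives $p_{\Cone}^{(s,r)}\ge c-\kappa_s\kappa_rR/2$. Therefore
\[
\pmin-p_{\Cone}^{(s,r)}\le\frac{\kappa_s\kappa_r-1}{2}\,R=\frac{s+r+4}{(s+1)(r+1)}\,R .
\]

Next take $\G=\A-\pmax\E$, so that $p_{\G}\le0$ on $\Delta_n\times\Delta_m$, and let
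$(x,y)$ be optimal for \eqref{StBQP}. Corollary \ref{Cor}(ii), applied to
$p_{\G}(\cdot,y)$ and then to $p_{\G}(x',\cdot)$, gives $x'\in\Delta_n(s)$ and
$y'\in\Delta_m(r)$ with
\[
p_{\G}(x',y')\le\theta_r\,p_{\G}(x',y)\le\theta_s\theta_r\,p_{\G}(x,y)=-\theta_s\theta_rR .
\]
Thus $p_\Delta^{(s,r)}\le\pmax-\theta_s\theta_rR$, that is,
\[
p_\Delta^{(s,r)}-\pmin\le(1-\theta_s\theta_r)R=\frac{s+r+3}{(s+2)(r+2)}\,R .\qedhere
\]
\end{proof}

\begin{remark}\label{RemDual}
In \cite{LHQ15}, $p_{\Cone}^{(s,r)}$ is the common value of \eqref{pC} and of the problem
\begin{equation}\label{Primal}
\min\{\A\bullet\X\mid\E\bullet\X=1,\ \X\in(\Cone_{n,m}^{s,r})^*\}
\end{equation}
over the dual cone. The two values agree for an elementary reason. For each monomial of
bidegree $(s+2,r+2)$, divide its coefficient in $P_{\G}$ by its positive coefficient in
$P_{\E}$. The quotient is linear in $\G$, so it equals $\G\bullet\X$ for some $\X$, and
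this $\X$ is feasible for \eqref{Primal}. By Definition \ref{DefCone}, the maximum in
\eqref{pC} exists and is the least of the finitely many numbers $\A\bullet\X$ obtained in
this way. No feasible $\X$ gives a smaller value, because
$(\A-p_{\Cone}^{(s,r)}\E)\bullet\X\ge0$.
\end{remark}

We turn to \emph{standard multi-quadratic programming} (StMQP). Here
$p_{\A}(x^{(1)},\ldots,x^{(d)})$ is a quadratic form in each block $x^{(k)}\in\Re^{n_k}$,
and $\pmin$ and $\pmax$ are its extreme values on
$\Delta_{n_1}\times\cdots\times\Delta_{n_d}$. Given $r_1,\ldots,r_d\in\mathbb{N}$, define
$p_{\Cone}^{(r_1,\ldots,r_d)}$ and $p_\Delta^{(r_1,\ldots,r_d)}$ as in \eqref{pC} and
\eqref{pD}, using $P_{\G}:=p_{\G}\prod_k\sigma(x^{(k)})^{r_k}$ and the grid
$\prod_k\Delta_{n_k}(r_k)$. Remark \ref{RemDual} carries over unchanged.

\begin{theorem}\label{ThMulti}
Let $K=\prod_{k=1}^d\kappa_{r_k}$ and $\Theta=\prod_{k=1}^d\theta_{r_k}$. Then
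\begin{equation}\label{Multi1}
\pmin-p_{\Cone}^{(r_1,\ldots,r_d)}\le\frac{K-1}{2}\left(\pmax-\pmin\right)
\end{equation}
and
\begin{equation}\label{Multi2}
p_\Delta^{(r_1,\ldots,r_d)}-\pmin\le(1-\Theta)\left(\pmax-\pmin\right).
\end{equation}
\end{theorem}

\begin{proof}
Define $R$ and $c$ as before, and let $\G=\A-c\E$. For $u^k\in[n_k]^{r_k+2}$, let
$L_{u^k}$ act on the $k$-th block; it produces a form that is quadratic in each remaining
block. Applying Lemma \ref{Lem} to the blocks in turn, we have
\[
P_{\G}=\sum_{u^1,\ldots,u^d}\left(L_{u^d}\cdots L_{u^1}p_{\G}\right)
x^{(1)}_{u^1}\cdots x^{(d)}_{u^d}.
\]
By Corollary \ref{Cor}(i), $L_{u^k}$ multiplies the maximum absolute value on the
remaining simplices by at most $\kappa_{r_k}$. So each number in parentheses is at least
$-KR/2$. Since $P_{\E}$ is the same sum with all these numbers replaced by $1$, it
follows that $p_{\Cone}^{(r_1,\ldots,r_d)}\ge c-KR/2$. This is \eqref{Multi1}.

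Now let $\G=\A-\pmax\E$ and start from a minimizer, where $p_{\G}=-R$. Move the blocks to
their grids one after another by Corollary \ref{Cor}(ii). The final point is a grid point
with $p_{\G}\le-\Theta R$, which gives \eqref{Multi2}.
\end{proof}

\begin{remark}
Theorem \ref{ThMulti} contains \cite[Theorem 4.3]{LHQ15}. With $N_k=r_k+2$, the two
constants there are $\tau/\prod_k(N_k-1)$ and $\tau/\prod_kN_k$, where $\tau$ is the sum
of $\prod_{k\in S}N_k$ over all $S\subseteq[d]$ with $d-|S|$ odd. Let $\eta$ be the
corresponding sum with $d-|S|$ even. Then $\prod_k(N_k\pm1)=\eta\pm\tau$, and hence
\[
\frac{K-1}{2}=\frac{\tau}{\prod_k(N_k-1)},\qquad
1-\Theta=\frac{\tau-(\eta-\prod_kN_k)}{\prod_kN_k}\le\frac{\tau}{\prod_kN_k}.
\]
The last inequality is strict for $d\ge2$.
\end{remark}

\section{Illustration by extremal examples}\label{Sec5}

We show that, for every $d$ and all $r_1,\ldots,r_d$, neither constant in Theorem
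\ref{ThMulti} can be replaced by a smaller one independent of the dimensions. The case
$d=2$ gives the same conclusion for Theorem \ref{ThMain}. Both examples are products
built from $\|x\|^2$, the form used to study tightness on one simplex in
\cite{KLS15,S14}. We keep the notation $N_k=r_k+2$.

\begin{example}
For $N\ge2$ and $x\in\Re^N$, let
\[
h_N(x):=\frac{(N+1)\,\sigma(x)^2-2N\|x\|^2}{N-1}.
\]
On $\Delta_N$ the range of $\|x\|^2$ is $[1/N,1]$, so the range of $h_N$ is $[-1,1]$.
Take $n_k=N_k$ and $p_{\A}=-\prod_kh_{N_k}(x^{(k)})$. Then $\pmin=-1$ and $\pmax=1$.

The monomial $x_1\cdots x_N$ has coefficient $N!$ in $\sigma(x)^N$ and does not occur in
$\sigma(x)^{N-2}\|x\|^2$. Its coefficient in $\sigma(x)^{N-2}h_N(x)$ is therefore
$\kappa_{N-2}N!$. Consequently, the product of all the variables has coefficient
$(-K-\lambda)\prod_kN_k!$ in $P_{\A-\lambda\E}$. This forces
$p_{\Cone}^{(r_1,\ldots,r_d)}\le-K$, and so \eqref{Multi1} holds with equality.
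\end{example}

\begin{example}
Take $n_1=\cdots=n_d=n\ge2$ and
$p_{\A}=-\prod_k\left(\sigma(x^{(k)})^2-\|x^{(k)}\|^2\right)$. Then $\pmax=0$ and
$\pmin=-(1-1/n)^d$. A point $x\in\Delta_n(r_k)$ has at most $N_k$ nonzero coordinates,
so $0\le1-\|x\|^2\le1-1/N_k=\theta_{r_k}$ by the Cauchy--Schwarz inequality. Hence
$p_\Delta^{(r_1,\ldots,r_d)}\ge-\Theta$, and
\[
\frac{p_\Delta^{(r_1,\ldots,r_d)}-\pmin}{\pmax-\pmin}\ge1-\frac{\Theta}{(1-1/n)^d}.
\]
As $n\to\infty$, the right-hand side tends to the constant $1-\Theta$ of \eqref{Multi2}.
\end{example}

\section{Conclusions}

We derived the error bounds of \cite{LHQ15} for StBQP from one identity for quadratic
forms on a single simplex. After a shift of the objective, each simplex contributes a
factor $\kappa_s$ to the estimate of the polyhedral bound and a factor $\theta_s$ to the
estimate of the grid bound. The exact formula for $p_{\Cone}^{(s,r)}$ in \cite{LHQ15}
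remains useful for computing that bound, but the error analysis does not need it. The same
argument covers StMQP, and in both cases it gives the best constants that do not depend on
the dimensions.

\end{document}
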